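# Learning Arbitrary Graphons from Many Small Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of learning a graphon $W$ in cut distance from independent random graphs on $k$ vertices each. The graphs share no vertices, no correspondence between them is given, and nothing is assumed about $W$. The published guarantee for this task is $O(1/\sqrt{\log k})$ however many graphs are available, and a single graph already achieves it.

We show that many small graphs are nearly as informative as one large graph. For every $W$, the expected error of our estimate from $2N$ graphs is at most three times the expected distance between $W$ and a single sampled graph on $Nk$ vertices, plus $O(k^{-1/6})$. We also prove that the minimax risk from $N$ graphs is $\Theta(1/\sqrt{\log Nk})$ whenever $k\ge\log^2N$. Thus accuracy $\epsilon$ is attainable from $2^{O(1/\epsilon^2)}$ graphs of size $O(1/\epsilon^4)$. The number of graphs is optimal up to the constant in the exponent, and size $\Omega(1/\epsilon^2)$ is necessary.

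## 1 Introduction

We study how well a random graph model can be learned from a collection of small unaligned graphs. Data of this kind arise in graph classification and graph generation, where each example has its own vertex set. A common approach is to fit one graphon to all the examples of a class, and then use it to generate or augment data [XLCZ21, HJLH22, RTMSS25]. This presumes that the information in different graphs can be pooled. For a general graphon it is unclear how to do so, because no edge between two different examples is ever observed.

**The graphon model.** A *graphon* is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a probability space $\Omega$. To draw a graph from $\mathbb G(k,W)$, pick hidden points $x_1,\dots,x_k$ independently from $\Omega$, and join each pair $i\ne j$ independently with probability $W(x_i,x_j)$. The learner sees only the adjacency matrices of $N$ independent such graphs, and outputs a graphon $\widehat W$. Its error is the cut distance $\delta_\square(\widehat W,W)$, defined in Section 2. We write

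$$\mathrm{Risk}(N,k)=\inf_{\widehat W}\sup_W\mathbb E\,\delta_\square(\widehat W,W),\qquad e_n(W)=\mathbb E\,\delta_\square(\mathbb G(n,W),W).$$

The quantity $e_n(W)$ is the error of a learner who sees one graph on $n$ vertices and outputs it. Klopp and Verzelen [KV19] proved that this learner is minimax optimal, both over all graphons and over block models. Our data are the diagonal blocks of such a graph with $n=Nk$, so we see about a $1/N$ fraction of its vertex pairs.

**Our results.** Our main result (Theorem 4.1) is that the missing pairs matter little. There is an estimator that uses $2N$ graphs and satisfies, for every graphon $W$,

$$\mathbb E\,\delta_\square(\widehat W,W)\le 3\,e_{Nk}(W)+O(k^{-1/6}).$$

The hidden constant is absolute. The bound involves no spectral gap, degree separation or smoothness parameter, and the estimator needs no knowledge of $W$. For block models with $q$ blocks, it gives the optimal rate $\sqrt{q/(Nk\log q)}$ whenever this rate is at least $k^{-1/6}$ (Corollary 4.3).

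For the worst case over all graphons, a second estimator works with smaller graphs. Theorems 5.1 and 6.1 give

$$\Omega\Big(\frac1{\sqrt{\log Nk}}+\frac1{k^{1/2}}\Big)\le \mathrm{Risk}(N,k)\le O\Big(\frac1{\sqrt{\log Nk}}+\frac1{k^{1/4}}\Big).$$

This determines the minimax risk up to a constant factor for all $k\ge\log^2N$. In particular, the optimal total of $2^{\Theta(1/\epsilon^2)}$ vertices may arrive in pieces of size $O(1/\epsilon^4)$. The published analysis requires each piece to have $2^{\Theta(1/\epsilon^2)}$ vertices.

Two questions remain open. When $k$ is much smaller than $\log^2N$, our bounds are both polynomial in $k$, but their exponents differ. Also, both estimators search exhaustively over large finite lists, and we make no claim of computational efficiency.

**Our techniques.** The leading eigenvectors of a small graph reveal the hidden positions of its vertices, up to a linear map that varies from graph to graph. We cannot compute these maps from the individual graphs. However, at accuracy $\lambda$ each map is described by $O(\lambda^{-4})$ bits, however large $k$ is. Trying all descriptions gives $\exp(O(N\lambda^{-4}))$ candidates, one of which approximates the unseen large graph (Section 4).

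It remains to choose a good candidate using only small graphs. A typical sample can be $\Omega(1/\sqrt{\log k})$ away from its graphon, so we compare distributions of samples. We prove that the transportation distance between $\mathbb G(k,U)$ and $\mathbb G(k,W)$ equals $\delta_\square(U,W)$ up to $O(k^{-1/6})$ (Section 3). Duality then supplies Lipschitz test statistics. These concentrate at a rate governed by the total number $Nk$ of vertices, which pays for the long list.

The second estimator (Section 5) aligns two models at all eigenvalue scales at once. Large eigenvalues are few and cheap to align, while errors at small eigenvalues cost little. A chaining argument combines these two effects.

**Related work.** Estimation from one graph is well understood; see [GLZ15] for squared error and [KV19] for cut distance. Several graphs can be pooled directly if they share a vertex set [ACC13], or if sorting by degree aligns them, as under the assumption of [CA14]. Gromov–Wasserstein barycenters are a practical alternative [XLCZ21].

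The closest earlier work is that of Ramezanpour et al. [RTMSS25]. They pose the problem studied here and approach it by matching subgraph densities, a method developed for networks in [BCL11]. Their guarantee rests on the inverse counting lemma of Borgs et al. [BCLSV08], which gives error $O(1/\sqrt{\log k})$ from subgraphs on $k$ vertices. For metric measure spaces, distances between the laws of sampled matrices are studied in [GK11, XW26].

Our proofs use several known ideas. Building candidates from samples and a few advice bits is the compression method of [ABHLMP20]. Our selection rules follow Yatracos [Yat85] and Birgé [Bir83]. Conditioning on a small amount of information is familiar from parallel repetition [Raz98] and correlation rounding [BRS11]. The spectral estimates are in the style of [DK70, KG00]. Lemma 6.2 is a version of the weak regularity lower bound of [CF12].

## 2 Preliminaries and notation

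All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and sampled graphs have $k\ge2$ vertices unless we delete some. We write $|v|$ for the Euclidean norm, $\|M\|$ for the operator norm, and $\|M\|_F$ for the Frobenius norm. We write $\pi(h)$ for the integral of $h$ with respect to $\pi$, and $h_+=\max(h,0)$.

**Cut distance.** A *kernel* is a bounded symmetric measurable function of two points of a standard probability space. Its cut norm is

$$\|D\|_\square=\sup_{0\le f,g\le1}\big|\mathbb E\,f(x)D(x,x')g(x')\big|,$$

where $x,x'$ are independent. The distance $\delta_\square(U,W)$ is the infimum, over couplings of the two underlying spaces, of the cut norm of $U(x,x')-W(y,y')$. It satisfies the triangle inequality [Lov12, Chapter 8].

For an $m\times m$ matrix we use the uniform measure on $[m]$, so that $\|M\|_\square\le\|M\|/m$. A graphon *has $q$ steps* if it depends only on the classes of its arguments in some partition into $q$ classes. For $x=(x_1,\dots,x_k)$, the matrix $D[x]$ has entries $D(x_i,x_j)$ off the diagonal and zeros on it.

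**Theorem 2.1** ([FK99, BCLSV08]; see [Lov12, Chapters 9 and 10]). *Let $W$ be a graphon, and let $x$ consist of $k$ independent points.*

1. *For $q\ge2$, some graphon with $q$ steps is within cut distance $O(1/\sqrt{\log q})$ of $W$.*
2. *If $D$ is a kernel with values in $[-1,1]$, then $\mathbb E\|D[x]\|_\square\le\|D\|_\square+O(k^{-1/4})$.*
3. *If $A\sim\mathbb G(k,W)$ has hidden points $x$, then $\mathbb E\|A-W[x]\|_\square=O(k^{-1/2})$.*
4. *$e_k(W)=O(1/\sqrt{\log k})$.*

**Theorem 2.2** ([KV19]). *Let $2\le q\le n$. Over graphons with $q$ steps, both $\sup_We_n(W)$ and the minimax cut-distance risk from one sample of $\mathbb G(n,W)$ are $\Theta(\sqrt{q/(n\log q)})$.*

**Transportation distance.** Let $\mathrm{Tran}(U,W)$ be the minimum of $\mathbb E\|A-A'\|_\square$ over couplings of $A\sim\mathbb G(k,U)$ and $A'\sim\mathbb G(k,W)$. It also satisfies the triangle inequality. Kantorovich–Rubinstein duality states that

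$$\mathrm{Tran}(U,W)=\max_F\ (\mathbb E_UF-\mathbb E_WF),\tag{1}$$

where $F$ ranges over functions of $k$-vertex graphs with $|F(A)-F(A')|\le\|A-A'\|_\square$.

We use symmetrization and contraction in the following form [SB14, Chapter 26].

**Proposition 2.3.** *Let $\sigma$ be the empirical measure of independent samples $z_1,\dots,z_m$ from $\pi$, and let $\varepsilon_l$ be independent uniform signs. For a bounded function class $\mathcal H$, both $\mathbb E\sup_h(\sigma-\pi)(h_+)$ and $\mathbb E\sup_h(\pi-\sigma)(h_+)$ are at most $2\,\mathbb E\sup_h\frac1m\sum_l\varepsilon_lh(z_l)$.*

The next three lemmas are proved in Appendix A.

**Lemma 2.4.** *Let $x_1,\dots,x_k$ be independent with law $\mu$ on a finite set. For an event $\mathcal E$ of positive probability, let $\mu_{\mathcal E}$ be the average of the conditional laws of the $x_i$ given $\mathcal E$. Then $\mathrm{KL}(\mu_{\mathcal E}\|\mu)\le\frac1k\ln\frac1{\Pr[\mathcal E]}$.*

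**Lemma 2.5.** *Let $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_t)$ with all $|\theta_i|\ge\gamma>0$. The set $\{\Theta Z:Z\in\mathbb R^{t\times s},\ \|Z\|\le1\}$ has a $\gamma$-net in operator norm of size at most $\prod_i(3|\theta_i|/\gamma)^s$.*

**Spectral truncation.** Fix $\lambda\in(0,1]$. Let $\alpha_1,\dots,\alpha_s$ be the eigenvalues of the integral operator of $W$ that exceed $\lambda$ in absolute value, and put $\Lambda=\mathrm{diag}(\alpha_i)$. Let $u=(u_1,\dots,u_s)$ be corresponding orthonormal eigenfunctions, defined pointwise by $\alpha_iu_i(x)=\langle W(x,\cdot),u_i\rangle$. Bessel's inequality gives

$$|\Lambda u(x)|\le1,\qquad |u(x)|\le1/\lambda,\qquad \textstyle\sum_i\alpha_i^2\le1,\qquad s\le\lambda^{-2}.\tag{2}$$

**Lemma 2.6.** *Let $m\ge\lambda^{-2}$, let $A\sim\mathbb G(m,W)$ have hidden points $x_j$, and put $B=A/m$. Let $Z$ be the $m\times s$ matrix with rows $u(x_j)^T/\sqrt m$. Then:*

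1. *$\mathbb E\|Z^TZ-I\|_F^2\le\lambda^{-4}/m$ and $\mathbb E\|\Lambda(Z^TZ-I)\Lambda\|_F^2\le1/m$.*
2. *Each column of $BZ-Z\Lambda$ has expected squared norm at most $1/m$.*
3. *$\mathbb E\|B^2-Z\Lambda^2Z^T\|=O(\lambda^2+m^{-1/2})$.*
4. *$\mathbb E\|B-Z\Lambda Z^T\|=O(\lambda+m^{-1/4})$.*

## 3 Learning from a finite list of candidates

In this section we show how small graphs can be used to select a nearly best graphon from a given list. The main step is the following comparison.

**Theorem 3.1.** *For all graphons $U$ and $W$, $\ |\mathrm{Tran}(U,W)-\delta_\square(U,W)|=O(k^{-1/6})$.*

A coupling of the sampled graphs gives a random coupling of two empirical measures, and these may be far from the true measures. Averaging this coupling restores the correct marginals but can destroy the alignment. We therefore average conditionally on a few matched pairs.

**Lemma 3.2.** *If $U$ and $W$ have $q\ge2$ steps, then $\delta_\square(U,W)\le\mathrm{Tran}(U,W)+O((\ln q/k)^{1/4})$.*

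*Proof.* We may assume that $\ln q\le k$. View $U$ and $W$ as kernels on finite spaces $(X,\mu)$ and $(Y,\nu)$ of size at most $q$. For $z=(x,y)$ and $z'=(x',y')$, put $D(z,z')=U(x,x')-W(y,y')$. For probability measures $\pi,\pi'$ on $X\times Y$, define

$$\Gamma(\pi,\pi')=\max_{0\le f,g\le1}\Big|\sum_{z,z'}\pi(z)\pi'(z')f(z)D(z,z')g(z')\Big|=\max_{h\in\mathcal H(\pi')}\pi(h_+).$$

Here $\mathcal H(\pi')$ consists of the functions $z\mapsto\pm\sum_{z'}\pi'(z')D(z,z')g(z')$ with $0\le g\le1$. The function $\Gamma$ is symmetric. In each argument it is convex and 1-Lipschitz for the total variation distance $\mathrm{TV}$. Every coupling $\pi$ of $\mu$ and $\nu$ satisfies $\delta_\square(U,W)\le\Gamma(\pi,\pi)$.

Take an optimal coupling $(A,A')$, and draw the hidden points $x$ given $A$ and $y$ given $A'$. Let $\hat\pi$ be the empirical measure of the $k$ pairs $(x_i,y_i)$. By Theorem 2.1(3), and since the diagonal contributes at most $1/k$,

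$$\mathbb E\,\Gamma(\hat\pi,\hat\pi)\le\mathrm{Tran}(U,W)+O(k^{-1/2}).\tag{3}$$

Let $S$ be a sequence of $m$ independent draws from $\hat\pi$, let $\sigma$ be its empirical measure, and put $\pi_S=\mathbb E[\hat\pi\mid S]$. Let $\mu_S,\nu_S$ be the marginals of $\pi_S$. The entropy of $S$ is at most $2m\ln q$. Averaging Lemma 2.4 over the values of $S$ and applying Pinsker's inequality gives

$$\mathbb E\,\mathrm{TV}(\mu_S,\mu)\le\sqrt{m\ln q/k},\qquad \mathbb E\,\mathrm{TV}(\nu_S,\nu)\le\sqrt{m\ln q/k}.$$

Correct each coordinate of $\pi_S$ by a maximal coupling. This gives a coupling $\pi^*$ of $\mu$ and $\nu$ such that $\Delta=\mathrm{TV}(\pi^*,\pi_S)$ has expectation at most $2\sqrt{m\ln q/k}$.

Because $\pi^*$ has the exact marginals, $\mathcal H(\pi^*)$ is contained in the nonrandom class

$$\mathcal H_0=\Big\{(x,y)\mapsto\sum_{x'}\mu(x')U(x,x')f(x')-\sum_{y'}\nu(y')W(y,y')g(y')\ :\ |f|,|g|\le1\Big\}.$$

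Replace the first argument of $\Gamma(\pi^*,\pi^*)$ by $\pi_S$ and then by $\sigma$. Then replace the second argument by $\pi_S$. We obtain

$$\delta_\square(U,W)\le\Gamma(\sigma,\pi_S)+\sup_{h\in\mathcal H_0}(\pi_S-\sigma)(h_+)+2\Delta.$$

Since $\sigma$ is a function of $S$, Jensen's inequality gives

$$\delta_\square(U,W)\le\mathbb E\,\Gamma(\sigma,\hat\pi)+\mathbb E\sup_{h\in\mathcal H_0}(\hat\pi-\sigma)(h_+)+4\sqrt{m\ln q/k}.\tag{4}$$

Now condition on $\hat\pi$. For any points $z_1,\dots,z_m$,

$$\mathbb E_\varepsilon\sup_{h\in\mathcal H(\hat\pi)}\frac1m\sum_l\varepsilon_lh(z_l)\le\sum_{z'}\hat\pi(z')\,\mathbb E_\varepsilon\Big|\frac1m\sum_l\varepsilon_lD(z_l,z')\Big|\le\frac1{\sqrt m}.$$

The same calculation gives $2/\sqrt m$ for $\mathcal H_0$. By Proposition 2.3, the first two terms on the right of (4) sum to at most $\mathbb E\,\Gamma(\hat\pi,\hat\pi)+6/\sqrt m$. Use (3) and take $m=\lceil\sqrt{k/\ln q}\,\rceil$. ∎

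*Proof of Theorem 3.1.* Draw the pairs of hidden points independently from a nearly optimal coupling for $\delta_\square(U,W)$. Parts (2) and (3) of Theorem 2.1 give

$$\mathrm{Tran}(U,W)\le\delta_\square(U,W)+O(k^{-1/4}).\tag{5}$$

For the other direction, approximate $U$ and $W$ by graphons with $q=2^{\lceil k^{1/3}\rceil}$ steps. By Theorem 2.1(1) and (5), this moves each of them by $O(k^{-1/6})$ in both $\delta_\square$ and $\mathrm{Tran}$. Apply Lemma 3.2, noting that $(\ln q/k)^{1/4}=O(k^{-1/6})$. ∎

**Selecting a candidate.** Let $\mathcal C$ be a finite list of graphons. For each ordered pair in $\mathcal C$, fix a function attaining the maximum in (1), and let $\mathcal F$ be the set of these functions. Given $N$ graphs, let $\widehat{\mathbb E}F$ be the average of $F$ over them. We select

$$\widehat W\in\arg\min_{P\in\mathcal C}\ \max_{F\in\mathcal F}\ |\mathbb E_PF-\widehat{\mathbb E}F|.$$

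**Lemma 3.3.** *If the $N$ graphs are independent samples of $\mathbb G(k,W)$, then*

$$\mathbb E\,\delta_\square(\widehat W,W)\le3\min_{P\in\mathcal C}\delta_\square(P,W)+O\Big(k^{-1/6}+\sqrt{\frac{\ln(2|\mathcal C|)}{Nk}}\Big).$$

*Proof.* Let $\zeta=\max_{F\in\mathcal F}|\widehat{\mathbb E}F-\mathbb E_WF|$. For every $P\in\mathcal C$, the choices of $\mathcal F$ and $\widehat W$ imply

$$\mathrm{Tran}(\widehat W,P)\le2\max_{F\in\mathcal F}|\mathbb E_PF-\widehat{\mathbb E}F|\le2\,\mathrm{Tran}(P,W)+2\zeta.$$

By Theorem 3.1 and the triangle inequality, $\delta_\square(\widehat W,W)\le3\delta_\square(P,W)+2\zeta+O(k^{-1/6})$.

To bound $\zeta$, attach to each vertex its hidden point and the uniform random numbers that decide its edges to earlier vertices. These form $Nk$ independent variables. Changing one of them affects one row and one column of one adjacency matrix, and so changes $\widehat{\mathbb E}F$ by at most $2/(Nk)$. By McDiarmid's inequality, $\widehat{\mathbb E}F$ is subgaussian with variance proxy $1/(Nk)$. Hence $\mathbb E\zeta\le\sqrt{2\ln(2|\mathcal C|^2)/(Nk)}$. ∎

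## 4 Learning as well as from one large graph

We now prove the main result.

**Theorem 4.1.** *There is an estimator that takes $2N$ independent samples of $\mathbb G(k,W)$ and satisfies, for every graphon $W$,*

$$\mathbb E\,\delta_\square(\widehat W,W)\le3\,e_{Nk}(W)+O(k^{-1/6}).$$

We build a list from the first $N$ graphs and select from it with the other $N$. The parameters in this section are $\lambda=k^{-1/6}$ and $n=Nk$.

---

**Constructing the list.** *Input:* adjacency matrices $A_1,\dots,A_N$. *Output:* a list $\mathcal C$ of graphons.

1. Put $B_b=A_b/k$. For each $b$ and each integer $0\le s\le\lambda^{-2}$, fix a smallest set $\mathcal N_{b,s}$ of $k\times s$ matrices that contains $0$ and has the following property: every $B_bZ$ with $\|Z\|\le2$ is within operator norm $4\lambda$ of a member.
2. Enumerate all $s$, all $s\times s$ diagonal matrices $\widetilde\Lambda$ with entries in $\{\pm\lambda,\pm2\lambda,\dots,\pm\lceil1/\lambda\rceil\lambda\}$, and all choices $Y_1\in\mathcal N_{1,s},\dots,Y_N\in\mathcal N_{N,s}$. For each, form the $n\times n$ matrix $M$ whose $(b,c)$ block is $k\,Y_b\widetilde\Lambda^{-1}Y_c^T$.
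3. For each $M$, add to $\mathcal C$ a symmetric matrix with entries in $[0,1]$ that is closest to $M$ in cut norm.

---

**Analysis.** Regard $A_1,\dots,A_N$ as the diagonal blocks of an unobserved graph $A\sim\mathbb G(n,W)$.

**Lemma 4.2.** *We have $\ln|\mathcal C|=O(Nk^{2/3})$ for every input, and $\mathbb E\min_{P\in\mathcal C}\|P-A\|_\square=O(k^{-1/6})$.*

*Proof.* We first bound $|\mathcal N_{b,s}|$. Work in an eigenbasis of $B_b$, and let $\beta_1,\dots,\beta_t$ be the eigenvalues that exceed $\lambda$ in absolute value. Since $\|B_b\|_F\le1$, we have $\sum_i\beta_i^2\le1$ and $t\le\lambda^{-2}$. Setting the rows of $B_bZ$ that belong to the other eigenvalues to zero costs at most $2\lambda$. By Lemma 2.5, scaled by two, the remaining matrices have a $2\lambda$-net whose size has logarithm at most

$$s\sum_{i\le t}\ln\frac{3|\beta_i|}\lambda\le s\Big(t\ln3+\sum_i\frac{\beta_i^2}{2\lambda^2}\Big)\le2\lambda^{-4}.$$

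There are at most $(5/\lambda)^{1/\lambda^2}$ choices of $(s,\widetilde\Lambda)$. Thus $\ln|\mathcal C|=O(N\lambda^{-4})$, which is the first claim.

Next we exhibit a good candidate. Let $(\Lambda,u)$ be the truncation of $W$ at $\lambda$. Let $Z_b$ be the $k\times s$ matrix of Lemma 2.6 for the $b$th graph, and let $M^\circ$ have blocks $kZ_b\Lambda Z_c^T$. Lemma 2.6(4), applied to the large graph, gives

$$\mathbb E\|A-M^\circ\|_\square=O(\lambda+n^{-1/4})=O(\lambda).\tag{6}$$

Call $b$ *good* if $\|Z_b\|\le2$ and $\|B_bZ_b-Z_b\Lambda\|\le\lambda$, and *bad* otherwise. By parts (1) and (2) of Lemma 2.6 and Markov's inequality, $b$ is bad with probability at most $2\lambda^{-4}/k=2\lambda^2$.

Obtain $\widetilde\Lambda$ by rounding the entries of $\Lambda$ away from zero to multiples of $\lambda$. Take $Y_b=0$ for bad $b$. For good $b$, take $Y_b\in\mathcal N_{b,s}$ within $4\lambda$ of $B_bZ_b$, so that $E_b=Y_b-Z_b\widetilde\Lambda$ has norm at most $7\lambda$. If $b$ and $c$ are good, then

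$$Y_b\widetilde\Lambda^{-1}Y_c^T-Z_b\Lambda Z_c^T=Z_b(\widetilde\Lambda-\Lambda)Z_c^T+E_bZ_c^T+Z_bE_c^T+E_b\widetilde\Lambda^{-1}E_c^T.$$

Since $\|\widetilde\Lambda^{-1}\|\le1/\lambda$, the right side has norm at most $81\lambda$. So the $(b,c)$ block of $M-M^\circ$ has cut norm at most $81\lambda$.

On every block with a bad index, $M$ vanishes and the entries of $A$ lie in $[0,1]$. Also, setting some rows and columns of a matrix to zero does not increase its cut norm. If $\phi$ is the fraction of bad indices, it follows that

$$\|A-M\|_\square\le\|A-M^\circ\|_\square+81\lambda+2\phi.$$

By (6), this has expectation $O(\lambda)$. Finally, $A$ is an allowed choice in step 3, so the candidate produced from $M$ is within $2\|A-M\|_\square$ of $A$. ∎

*Proof of Theorem 4.1.* By Lemma 4.2 and the triangle inequality, $\mathbb E\min_{P\in\mathcal C}\delta_\square(P,W)\le e_n(W)+O(k^{-1/6})$. The list is independent of the last $N$ graphs, and

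$$\sqrt{\ln(2|\mathcal C|)/(Nk)}=O(k^{-1/6}).$$

Apply Lemma 3.3 conditionally on the first $N$ graphs. ∎

**Corollary 4.3.** *Let $2\le q\le Nk$, and suppose that $r=\sqrt{q/(Nk\log q)}$ is at least $k^{-1/6}$. The minimax risk over graphons with $q$ steps, from $2N$ graphs on $k$ vertices, is $\Theta(r)$. It is attained without knowledge of $q$.*

*Proof.* The upper bound follows from Theorems 4.1 and 2.2. The lower bound follows from Theorem 2.2, since the data can be extracted from one sample of $\mathbb G(2Nk,W)$. ∎

## 5 Learning from graphs of size $O(1/\epsilon^4)$

In this section we reduce the graph size needed to attain the worst-case rate.

**Theorem 5.1.** $\mathrm{Risk}(N,k)=O\big(1/\sqrt{\log Nk}+k^{-1/4}\big)$.

Until the proof of the theorem, fix $\lambda=2^{-L}$ for an integer $L\ge0$, and assume that $k=\lambda^{-4}$.

A *model* is a pair $(\Lambda,\rho)$ of the following form, in some dimension $s\ge 0$.

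- $\Lambda$ is an $s\times s$ diagonal matrix with $\|\Lambda\|_F\le2$ whose diagonal entries exceed $\lambda$ in absolute value.
- $\rho$ is a finitely supported law of a vector $u\in\mathbb R^s$ with $\mathbb E\,uu^T\preceq3I$.

The kernel of the model is $u^T\Lambda u'$. A *sample* consists of $k$ independent vectors $u_j\sim\rho$, which we record in the matrix $\Phi$ with rows $(\Lambda u_j)^T/\sqrt k$. A symmetric $k\times k$ matrix $B$ *fits* the sample if

$$\|\Phi^T\Phi-\Lambda^2\|\le\eta,\qquad\|\Phi\Phi^T-B^2\|\le\eta,\qquad\|B\Phi-\Phi\Lambda\|\le\eta.\tag{7}$$

Here $\eta=C_0\lambda^2$, where $C_0$ is the absolute constant of the following lemma. The lemma is proved in Appendix B by randomized rounding.

**Lemma 5.2.** *For a suitable $C_0$, there is a family $\mathcal M$ of $\exp(2^{O(1/\lambda^2)})$ models such that every graphon $W$ has a model in $\mathcal M$ with the following two properties.*

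1. *Its kernel is within cut distance $O(\lambda)$ of $W$.*
2. *Its sample can be coupled with $A\sim\mathbb G(k,W)$ so that $A/k$ fits the sample with probability at least $0.9$.*

### 5.1 Aligning two samples

Consider two models $(\Lambda,\rho)$ and $(\Theta,\tau)$, with sample matrices $\Phi$ and $\Psi$. Call the samples *compatible* if some $B$ fits both. In that case (7) implies

$$\Phi^T\Phi\preceq(1+C_0)\Lambda^2,\qquad\Psi^T\Psi\preceq(1+C_0)\Theta^2.\tag{8}$$

Put $t_j=2^j\lambda$. Let $P_j$ project onto the coordinates with $|\Lambda_{ii}|>t_j$, and let $Q_j$ project onto those with $|\Theta_{ii}|>t_j/2$. Then $P_0=I$, $P_{L+1}=0$, and both $P_j$ and $Q_j$ have rank $O(t_j^{-2})$.

**Lemma 5.3.** *For compatible samples there is a matrix $R$ with $\|R\|\le1$ such that*

$$\|\Theta R-R\Lambda\|=O(\lambda),\qquad\|\Theta(I-RR^T)\|=O(\lambda).\tag{9}$$

*Moreover, for $0\le j\le L$, the matrix $R_j=Q_jRP_j$ satisfies*

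$$\|\Theta(RP_j-R_j)\|=O(2^{-j}\lambda),\qquad\|\Phi P_j-\Psi R_j\|=O(2^{-j}\lambda).\tag{10}$$

*Proof.* Let $B$ fit both samples. Put $J=(B^2+\eta I)^{-1}$ and $R=\Psi^TJ\Phi$. By (7), $\|J^{1/2}\Phi\|\le1$. Consequently

$$\|J\Phi\|\le\eta^{-1/2},\qquad\|J\Phi\Lambda\|\le\|JB\Phi\|+\eta\|J\|\le2.$$

The same bounds hold for $(\Psi,\Theta)$, and in particular $\|R\|\le1$. The identity $\Phi-\Psi R=(B^2+\eta I-\Psi\Psi^T)J\Phi$ yields

$$\|\Phi-\Psi R\|\le2\sqrt\eta,\qquad\|(\Phi-\Psi R)P_j\|\le4\eta/t_j.\tag{11}$$

By symmetry $\|\Psi-\Phi R^T\|\le2\sqrt\eta$, and so $\|\Psi(I-RR^T)\|\le4\sqrt\eta$. Since $\Theta^2\preceq\Psi^T\Psi+\eta I$, the second bound in (9) follows. The first follows from

$$\Theta R-R\Lambda=(\Theta\Psi^T-\Psi^TB)J\Phi+\Psi^TJ(B\Phi-\Phi\Lambda).\tag{12}$$

Now let $Y=\Theta(I-Q_j)RP_j=\Theta(RP_j-R_j)$. Multiply (12) by $\Theta(I-Q_j)$ on the left and by $P_j$ on the right. This gives

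$$\|\Theta Y-Y\Lambda\|\le\frac{t_j}2\cdot\eta\cdot\frac2{t_j}+2\eta=3\eta.$$

We also have $\|Y\Lambda\|\ge t_j\|Y\|$ and $\|\Theta Y\|\le t_j\|Y\|/2$. Hence $\|Y\|\le6\eta/t_j$, which is the first bound in (10). The second follows from it by (8) and (11). ∎

### 5.2 From aligned samples to aligned models

**Lemma 5.4.** *There is an absolute constant $C_1$ with the following property. If the samples of two models can be coupled so that they are compatible with probability at least $0.1$, then their kernels are within cut distance $C_1\lambda$.*

*Proof.* Let $\mathcal E$ be the event of compatibility. For each compatible pair $\omega$ of samples, fix a matrix $R(\omega)$ as in Lemma 5.3.

*Choosing one alignment.* For each $j\le L$, partition $\mathcal E$ into cells so that $\|\Theta(R_j(\omega)-R_j(\omega'))\|\le2^{1-j}\lambda$ within a cell. By Lemma 2.5 with $\gamma=2^{-j}\lambda=4^{-j}t_j$, we can do this with $n_j$ cells, where

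$$\ln n_j\le\mathrm{rank}(P_j)\sum_{i:\,|\Theta_{ii}|>t_j/2}\Big(\ln(3\cdot4^j)+\frac{\Theta_{ii}^2}{2t_j^2}\Big)=O\big((j+1)t_j^{-4}\big).$$

Note that $t_j^{-4}=16^{L-j}=16^{-j}k$. Discard the level-$j$ cells of probability less than $2^{j-L}/(40n_j)$. Over all levels, this removes probability at most $0.05$. Hence some outcome $\omega^*\in\mathcal E$ survives, and the cells $\mathcal E_j$ that contain it satisfy

$$\ln(1/\Pr[\mathcal E_j])=O\big((j+1)16^{-j}k\big).\tag{13}$$

From now on $R=R(\omega^*)$. For points $u,v$ of the two models, write $a=\Lambda u$, $b=\Theta v$ and $c=R^Tb$. Let $\pi_j$ be the law of $(u_i,v_i)$ conditioned on $\mathcal E_j$, where $i\in[k]$ is uniform and independent.

For every $\omega\in\mathcal E_j$, we have

$$(\Phi-\Psi R)P_j=\big(\Phi P_j-\Psi R_j(\omega)\big)+\Psi\big(R_j(\omega)-R_j\big)+\Psi(R_j-RP_j).$$

By (8), (10) and the definition of the cells, each term has norm $O(2^{-j}\lambda)$. Thus, for all $|f|\le1$,

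$$\mathbb E_{\pi_j}\langle P_j(a-c),f\rangle^2=O(4^{-j}\lambda^2).\tag{14}$$

Put $D_j=P_j-P_{j+1}$. Then $\|\Lambda D_j\|\le2t_j$, and $\|\Theta RD_j\|=O(t_j)$ by (9). Therefore

$$\mathbb E\langle D_ja,f\rangle^2=O(t_j^2),\qquad\mathbb E\langle D_jc,f\rangle^2=O(t_j^2).\tag{15}$$

These bounds hold under $\rho$ and $\tau$ by the definition of a model, and under $\pi_j$ by (8).

*Chaining.* Fix any distribution of $f$ in the unit ball, and define the seminorm $p(w)=\mathbb E_f|\langle w,f\rangle|$. Let $F$ be 1-Lipschitz for $p$. Write

$$F(w)-F(0)=\sum_{j=0}^LF_j(w),\qquad F_j(w)=F(P_jw)-F(P_{j+1}w).$$

Since $|F_j(w)|\le p(D_jw)$, (15) shows that $F_j(a)$ and $F_j(c)$ have second moments $O(t_j^2)$, both under the true laws and under $\pi_j$.

For any two laws $\mu,\mu'$, the Cauchy–Schwarz inequality and the bound $\sum(\sqrt\mu-\sqrt{\mu'})^2\le\mathrm{KL}(\mu'\|\mu)$ give

$$|\mu(h)-\mu'(h)|^2\le2\big(\mu(h^2)+\mu'(h^2)\big)\,\mathrm{KL}(\mu'\|\mu).$$

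By Lemma 2.4 and (13), passing from $\rho$ or $\tau$ to the corresponding marginal of $\pi_j$ therefore changes the mean of $F_j(a)$ or $F_j(c)$ by $O(t_j\sqrt{j+1}\,4^{-j})$.

Under $\pi_j$, apply (14) to both $f$ and $P_{j+1}f$. This gives $\mathbb E_{\pi_j}|F_j(a)-F_j(c)|=O(2^{-j}\lambda)$. Summing over $j$,

$$\mathbb E_\rho F(a)-\mathbb E_\tau F(c)\le\sum_{j=0}^LO\big(\sqrt{j+1}\;2^{-j}\lambda\big)=O(\lambda).$$

By Kantorovich–Rubinstein duality, some coupling of $\rho$ and $\tau$ has $\mathbb E\,p(a-c)=O(\lambda)$. This holds for every distribution of $f$, and the expectation is bilinear in that distribution and the coupling. The minimax theorem now gives a single coupling $\pi$ with

$$\sup_{|f|\le1}\mathbb E_\pi|\langle a-R^Tb,f\rangle|=O(\lambda).\tag{16}$$

*Bounding the cut norm.* For a function $g$ of $(u,v)$ with values in $[0,1]$, put $a_g=\mathbb E_\pi[ga]$ and $b_g=\mathbb E_\pi[gb]$. By (16), $|a_g-R^Tb_g|=O(\lambda)$. By the definition of a model, $|\Lambda^{-1}a_g|$ and $|\Theta^{-1}b_g|$ are at most $\sqrt3$. Take two such functions $g,h$, and write $\approx$ for equality up to $O(\lambda)$. Then

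$$a_g^T\Lambda^{-1}a_h\approx b_g^TR\Lambda^{-1}a_h\approx b_g^T\Theta^{-1}Ra_h\approx b_g^T\Theta^{-1}RR^Tb_h\approx b_g^T\Theta^{-1}b_h.$$

The first and third steps use (16), and the second and fourth use (9). The two ends are the integrals of the two kernels against $g$ and $h$. ∎

### 5.3 The estimator

*Proof of Theorem 5.1.* Call two models in $\mathcal M$ *far* if their kernels are more than $C_1\lambda$ apart. For a far pair, form the bipartite graph of compatible samples, weighting each sample by its probability. By Lemma 5.4 and the max-flow min-cut theorem, this graph has a vertex cover of weight less than $0.1$. Removing the cover leaves sets $\mathcal X,\mathcal Y$ of samples, each of probability at least $0.9$, with no compatible pair between them.

Assign to the first model the graphs $A$ for which $A/k$ fits a sample in $\mathcal X$, and to the second those for which it fits a sample in $\mathcal Y$. These two sets of graphs are disjoint. A model *defeats* the other if more than half of the observed graphs lie in its set. We choose a model that defeats every model far from it, or an arbitrary model if there is none. We output a graphon whose distance to the chosen kernel is within $\lambda$ of the infimum over all graphons.

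Consider the model that Lemma 5.2 provides for $W$. In each of its comparisons, an observed graph lies in its set with probability at least $0.8$. By Hoeffding's inequality, it defeats every model far from it, except with probability $|\mathcal M|e^{-0.18N}$. When this happens, the chosen model is not far from it, and so $\delta_\square(\widehat W,W)=O(\lambda)$. The failure probability is at most $\lambda$ once $N\ge2^{C_2/\lambda^2}$, for an absolute constant $C_2$. The expected error is then $O(\lambda)$.

Now let $N$ and $k$ be arbitrary. If $N\le k$, output the first graph and use Theorem 2.1(4). Otherwise, let $\lambda$ be the smallest integer power of two that is at least $\max\{k^{-1/4},\sqrt{C_2/\log_2N}\}$. If $\lambda>1$, the claimed bound is trivial. If not, keep $\lambda^{-4}$ vertices of each graph and apply the procedure above. Since $\log N\ge\frac12\log Nk$, the theorem follows. ∎

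## 6 Lower bounds

**Theorem 6.1.** $\mathrm{Risk}(N,k)=\Omega\big(1/\sqrt{\log Nk}+k^{-1/2}\big)$.

The first term also follows from [KV19]. We derive both terms from one construction.

For a law $\rho$ on $\{0,1\}^d$, define a bipartite graphon $H_\rho$ as follows. With probability $1/2$ a point is a vector $v\sim\rho$, and otherwise it is a uniform coordinate $i\in[d]$. The points $v$ and $i$ are adjacent exactly when $v_i=1$. Let $H$ be the graphon obtained from the uniform law.

**Lemma 6.2.** *Every graphon $W$ with at most $2^{d/2}$ steps satisfies $\delta_\square(H,W)\ge1/(400\sqrt d)$.*

*Proof.* Fix a coupling, and let $D$ be the difference of the two graphons under it. Condition on the point of $H$ being a vector $v$, and let $\ell$ be the step of the coupled point of $W$. Let $v'$ be a conditionally independent copy of $v$ given $\ell$.

Put $p_i=\Pr[v_i=1\mid\ell]$. The conditional entropy of $v$ given $\ell$ is at least $d/2$ bits, and the binary entropy of $p$ is at most $2\sqrt{p(1-p)}$. By subadditivity and Cauchy–Schwarz, $\sum_i\mathbb E\,p_i(1-p_i)\ge d/16$. Hence $\mathbb E|v-v'|^2\ge d/8$. Since $|v-v'|\le\sqrt d$, we get $\mathbb E|v-v'|\ge\sqrt d/8$.

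For $\sigma\in\{\pm1\}^d$, let $g_\sigma$ equal $\sigma_i$ at coordinate $i$ and zero at vectors. The integral operator of $H$ maps $g_\sigma$ to a function with value $\langle\sigma,v\rangle/(2d)$ at $v$. That of $W$ maps it to some function $h_\sigma(\ell)$. The $L_\infty\to L_1$ norm of a kernel is at most four times its cut norm, so

$$4\|D\|_\square\ge\frac12\,\mathbb E\Big|\frac{\langle\sigma,v\rangle}{2d}-h_\sigma(\ell)\Big|\ge\frac1{8d}\,\mathbb E|\langle\sigma,v-v'\rangle|.$$

Average over $\sigma$ and use Khintchine's inequality $\mathbb E_\sigma|\langle\sigma,w\rangle|\ge|w|/\sqrt2$. This gives $\|D\|_\square\ge1/(256\sqrt{2d})$. ∎

*Proof of Theorem 6.1.* For the second term, take $d=32k$. Choose $w_1,\dots,w_d\in\mathbb F_2^{8k}$ greedily so that none is a sum of fewer than $k$ earlier ones. This is possible because there are at most $(32e)^k<2^{8k}$ such sums. Any $k$ of the chosen vectors are linearly independent.

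Let $\rho$ be the law of $(\langle w_i,z\rangle)_{i\le d}$ for uniform $z\in\mathbb F_2^{8k}$. Any $k$ of its coordinates are independent and uniform. A graph on $k$ vertices involves at most $k$ coordinates, so $\mathbb G(k,H_\rho)$ and $\mathbb G(k,H)$ have the same law. On the other hand, $H_\rho$ has at most $2^{8k}+d\le2^{d/2}$ steps. By Lemma 6.2, every estimator has expected error $\Omega(k^{-1/2})$ on one of these two graphons.

For the first term, put $n=Nk$ and $d=8\lceil\log_2n\rceil+8$. Let $\rho$ be uniform on a random list of $n^2$ independent uniform vectors. Then $H_\rho$ has at most $n^2+d\le2^{d/2}$ steps, so it is always $\Omega(1/\sqrt{\log n})$ away from $H$.

With probability at least $1/2$, no two observed vertices use the same position in the list. Hence the law of the data, averaged over the list, is within total variation distance $1/2$ of its law under $H$. By the triangle inequality for $\delta_\square$, the risk at $H$ and the average risk at $H_\rho$ sum to $\Omega(1/\sqrt{\log n})$. ∎

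## Appendix A: Proofs from Section 2

*Proof of Lemma 2.4.* The conditional law of $(x_1,\dots,x_k)$ has density at most $1/\Pr[\mathcal E]$ with respect to $\mu^k$. So its divergence from $\mu^k$ is at most $\ln(1/\Pr[\mathcal E])$. Divergence from a product measure is at least the sum of the divergences of the marginals. By convexity, this sum is at least $k\,\mathrm{KL}(\mu_{\mathcal E}\|\mu)$. ∎

*Proof of Lemma 2.5.* The given set $K$ is convex and contains the operator-norm ball of radius $\gamma$. Take a maximal $\gamma$-separated subset of $K$. The balls of radius $\gamma/2$ around its points have disjoint interiors and lie in $\frac32K$. The map $Z\mapsto\Theta Z$ multiplies volume by $\prod_i|\theta_i|^s$. Comparing volumes gives the bound. ∎

*Proof of Lemma 2.6.* For (1), $Z^TZ$ is an average of $m$ independent copies of $u(x)u(x)^T$, whose mean is $I$. By the bounds in equation (2), $\|uu^T\|_F\le\lambda^{-2}$ and $\|\Lambda uu^T\Lambda\|_F\le1$. Both claims are then variance bounds.

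For (2), condition on $x_j$. The $m-1$ variables $A_{jl}u_i(x_l)$, for $l\ne j$, are independent. They have mean $\alpha_iu_i(x_j)\in[-1,1]$ and second moment at most one. Thus

$$\mathbb E\Big(\frac1m\sum_{l\ne j}A_{jl}u_i(x_l)-\alpha_iu_i(x_j)\Big)^2\le\frac{m-1}{m^2}+\frac1{m^2}=\frac1m.$$

Averaging over $j$ proves the claim.

For (3) and (4), put $V(x,y)=W(x,y)-u(x)^T\Lambda u(y)$. The function $V(x,\cdot)$ is the component of $W(x,\cdot)$ orthogonal to the $u_i$, so its $L_2$ norm is at most one. For $K\in\{W,V\}$, let $G_K$ be the matrix with entries $\langle K(x_i,\cdot),K(x_j,\cdot)\rangle/m$. Then

$$G_W=Z\Lambda^2Z^T+G_V.$$

The matrix $G_V$ has the same norm as $\frac1m\sum_iV(x_i,\cdot)\otimes V(x_i,\cdot)$. The mean of this operator has norm at most $\lambda^2$, and its variance in Hilbert–Schmidt norm is at most $1/m$. So $\mathbb E\|G_V\|\le\lambda^2+m^{-1/2}$.

Let $T_W=A$, and let $T_V$ be $A-mZ\Lambda Z^T$ with its diagonal set to zero. In both cases, an off-diagonal entry $T_{il}$ of $T=T_K$ has conditional mean $K(x_i,x_l)$. It satisfies $|T_{il}|\le2/\lambda$ and $\mathbb E[T_{il}^2\mid x_l]\le2$.

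For $i\ne j$, condition on $x_i,x_j$. The products $T_{il}T_{jl}$, for $l\notin\{i,j\}$, are then independent with mean $m(G_K)_{ij}\in[-1,1]$. Their unconditional second moments are at most $4$, as one sees by conditioning on $x_l$. So each off-diagonal entry of $T^2-m^2G_K$ has second moment at most $4m$.

Given $x_i$, the variables $T_{il}^2$ are independent, with mean at most $2$ and second moment at most $8/\lambda^2\le8m$. So each diagonal entry of $T^2-m^2G_K$ has second moment $O(m^2)$. Altogether,

$$\mathbb E\big\|(T_K/m)^2-G_K\big\|_F^2=O(1/m).$$

Taking $K=W$ proves (3). Taking $K=V$ gives $\mathbb E\|T_V/m\|^2\le\lambda^2+O(m^{-1/2})$. The diagonal entries of $Z\Lambda Z^T$ are at most $1/(\lambda m)\le\lambda$ in absolute value, so (4) follows. ∎

## Appendix B: Proof of Lemma 5.2

Let $(\Lambda,u)$ be the truncation of $W$ at $\lambda$. Round the entries of $\Lambda$ away from zero to multiples of $\lambda^2$, obtaining $\widetilde\Lambda=\mathrm{diag}(\tilde\alpha_i)$ with $|\alpha_i|\le|\tilde\alpha_i|\le2|\alpha_i|$. Round each $u_i(x)$ randomly, without bias, to a neighboring multiple of $\lambda^2/\tilde\alpha_i^2$. Do this independently over coordinates and vertices. The result is

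$$\tilde u=u+\lambda^2\widetilde\Lambda^{-2}\xi,$$

where, given $x$, the coordinates of $\xi$ are independent, have mean zero, and lie in $[-1,1]$. Thus $|\tilde u|\le2/\lambda$ and $\mathbb E\,\tilde u\tilde u^T\preceq2I$. We first verify both properties for the law of $\tilde u$, and then discretize that law.

**The kernel.** On the space extended by the rounding randomness, the maps $f\mapsto\langle u,f\rangle$ and $f\mapsto\langle\xi,f\rangle$ have norm at most one from $\mathbb R^s$ to $L_2$. Expanding the product shows that $\tilde u^T\widetilde\Lambda\tilde u'$ differs from $u^T\Lambda u'$ in operator norm by at most

$$\|\widetilde\Lambda-\Lambda\|+2\lambda^2\|\widetilde\Lambda^{-1}\|+\lambda^4\|\widetilde\Lambda^{-3}\|\le4\lambda.$$

It is therefore within $5\lambda$ of $W$ in operator norm, and hence in cut norm.

**Fitting.** Let $B$ and $Z$ be as in Lemma 2.6 with $m=k=\lambda^{-4}$, and let $\Xi$ have rows $\xi_j^T/\sqrt k$. The sample matrix is $\Phi=Z\widetilde\Lambda+\lambda^2\Xi\widetilde\Lambda^{-1}$.

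We have $\mathbb E\,\Xi^T\Xi\preceq I$ and $\mathbb E\|\Xi^T\Xi-\mathbb E\,\Xi^T\Xi\|_F^2\le s^2/k\le1$. Given the graph and its hidden points, the entries of $\Xi$ are independent and centered, with variance at most $1/k$. Since $\|B\|_F\le1$ and $\|Z\widetilde\Lambda\|_F\le2$, both $\mathbb E\|B\Xi\|_F^2$ and $\mathbb E\|\widetilde\Lambda Z^T\Xi\|_F^2$ are $O(s/k)=O(\lambda^2)$.

Combine these bounds with Lemma 2.6 and Markov's inequality. With probability at least $0.95$, all of the following hold:

- $\|Z\|$ and $\|\Xi\|$ are $O(1)$.
- $\|B\Xi\|$ and $\|\widetilde\Lambda Z^T\Xi\|$ are $O(\lambda)$.
- $\|\Lambda(Z^TZ-I)\Lambda\|$, $\|Z\Lambda^2Z^T-B^2\|$ and $\|(BZ-Z\Lambda)\Lambda\|$ are $O(\lambda^2)$.

The last three bounds remain true with $\widetilde\Lambda$ in place of $\Lambda$, because $\|\widetilde\Lambda-\Lambda\|\le\lambda^2$. Now expand:

$$\begin{aligned}
\Phi^T\Phi-\widetilde\Lambda^2&=\widetilde\Lambda(Z^TZ-I)\widetilde\Lambda+\lambda^2\big(\widetilde\Lambda Z^T\Xi\widetilde\Lambda^{-1}+\widetilde\Lambda^{-1}\Xi^TZ\widetilde\Lambda\big)+\lambda^4\widetilde\Lambda^{-1}\Xi^T\Xi\widetilde\Lambda^{-1},\\
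\Phi\Phi^T-B^2&=(Z\widetilde\Lambda^2Z^T-B^2)+\lambda^2(Z\Xi^T+\Xi Z^T)+\lambda^4\Xi\widetilde\Lambda^{-2}\Xi^T,\\
B\Phi-\Phi\widetilde\Lambda&=(BZ-Z\widetilde\Lambda)\widetilde\Lambda+\lambda^2B\Xi\widetilde\Lambda^{-1}-\lambda^2\Xi.
\end{aligned}$$

Since $\|\widetilde\Lambda^{-1}\|\le1/\lambda$, every term is $O(\lambda^2)$. This proves (7) for a large enough $C_0$.

**Counting.** There are $2^{O(\lambda^{-2}\log(2/\lambda))}$ choices of $\widetilde\Lambda$. Fix one. The vector $\tilde u$ lies in the ball of radius $2/\lambda$, on a grid with spacings $\lambda^2/\tilde\alpha_i^2\le1$. The grid boxes centered at these points lie in the ball of radius $3/\lambda$. In any dimension, a ball of radius $r$ has volume at most $e^{\pi r^2}$, because $\int e^{-\pi|w|^2}dw=1$. Hence the number $Q$ of these grid points satisfies

$$Q\le e^{9\pi/\lambda^2}\prod_i\frac{\tilde\alpha_i^2}{\lambda^2}\le e^{(9\pi+4)/\lambda^2}.$$

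Replace the law of $\tilde u$ by a law on the same $Q$ points whose masses are multiples of $1/(20Qk)$, at total variation distance at most $1/(20k)$. This changes the law of a sample by at most $0.05$, so the fitting probability remains at least $0.9$. The second moment matrix remains at most $3I$. The kernel is bounded by $8/\lambda^2$, so it moves by $O(\lambda^2)$ in cut distance.

There are at most $(20Qk+1)^Q$ such laws for each $\widetilde\Lambda$. Let $\mathcal M$ consist of all models obtained in this way. Then $|\mathcal M|=\exp(2^{O(1/\lambda^2)})$. ∎
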